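# Degree-Bounded Minimum Spanning Trees in Near-Linear Time: Optimal Cost and Degree ⌈(1+ε)B⌉

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a fast bicriteria algorithm for the *degree-bounded minimum spanning tree* problem. The input is a graph with $n$ nodes and $m$ edges, integer edge costs in $[0,C]$, and an integer bound $B_v$ for each node. Our Las Vegas algorithm runs in expected time $m\,(\epsilon^{-1}\log(nC))^{O(1)}$. On a feasible instance it finds a spanning tree of cost at most the optimum in which each node $v$ has degree at most $\lceil(1+\epsilon)B_v\rceil$. For polylogarithmic bounds and polynomially bounded costs, this yields the best possible guarantee, optimal cost and degree $B_v+1$, in near-linear time. The proof makes iterative relaxation tolerate errors in the degree constraints, and then replaces its extreme points by approximate solutions of randomly perturbed convex programs.

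## 1. INTRODUCTION

### 1.1 Motivation and formulation

A broadcast tree should be cheap, and it should not ask any switch to make many copies of a packet. The second requirement matters most when a switch can serve only a few links, since each extra link is then a large overload. On a large network the tree must also be found quickly.

We are given a connected simple graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges, costs $c:E\to\{0,\dots,C\}$ with $C\ge2$, and integers $1\le B_v\le n$. Let $\mathtt{opt}_B$ be the least cost of a spanning tree $T$ with $\deg_T(v)\le B_v$ for all $v$. The standard relaxation is

$$\mathtt{lp}_B=\min\{c\cdot x:\ x\in \mathtt{SP}_G,\ \ x(\delta(v))\le B_v\ \ \forall v\in V\}.\tag{LP}$$

Here $\mathtt{SP}_G$ is the spanning tree polytope and $\delta(v)$ is the set of edges at $v$. The minimum of an empty set is $\infty$.

### 1.2 Previous work and our result

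Ravi et al. [22] approximated both cost and degree within logarithmic factors. Könemann and Ravi [17] obtained cost $O(\mathtt{opt}_B)$ and degree $O(B+\log n)$ for a uniform bound $B$, and later treated nonuniform bounds [18]. After further work, including [4], Goemans [13] reached cost $\mathtt{lp}_B$ with degrees $B_v+2$. Singh and Lau [24] lowered this to $B_v+1$, which is best possible because meeting the bounds exactly is NP-hard. Their algorithm computes exact extreme points of a sequence of linear programs.

The published fast algorithms have weaker guarantees. Chekuri, Quanrud and Torres [5] obtain, in near-linear time, cost $(1+\epsilon)\mathtt{opt}_B$ and degree

$$\min\{O(\log n/\log\log n)B_v,\ (1+\epsilon)B_v+O(\epsilon^{-2}\log n)\}.$$

They pose the problem of finding fast algorithms with guarantees comparable to those of iterated rounding.

Without costs, the goal is to approach the least possible maximum degree $\Delta^*$. Fürer and Raghavachari [11] reach $\Delta^*+1$ in time $\tilde O(mn)$. Following [6; 3], Bhattacharya, Farokhnejad, Saranurak and Wang [2] gave deterministic algorithms for degree $\Delta^*+1$ in time $mn^{1/2+o(1)}$ and for degree $\lceil(1+\epsilon)\Delta^*\rceil+1$ in time $\tilde O(m/\epsilon^3)$.

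Our main result is the following.

THEOREM 1. *There is a randomized algorithm that, given $G$, integer costs in $[0,C]$, integer bounds $B_v$ and $\epsilon\in(0,1]$, runs in expected time $m\,(\epsilon^{-1}\log(nC))^{O(1)}$. It either correctly reports that (LP) is infeasible or computes a spanning tree $T$ such that*

1. *$\deg_T(v)\le\lceil(1+\epsilon)B_v\rceil$ for all $v\in V$,*
2. *$c(T)\le\lceil\mathtt{lp}_B\rceil\le\mathtt{opt}_B$.*

Taking $\epsilon=1/\max_vB_v$ gives degrees at most $B_v+1$. For polynomially bounded costs, we therefore get cost at most $\mathtt{opt}_B$ with additive error one in near-linear time when the bounds are polylogarithmic, and in time $m^{1+o(1)}$ when they are $n^{o(1)}$. Even without costs, our degree bound is one less than the near-linear time bound of [2]. On the other hand, our algorithm is randomized and its constants and exponents are large.

Theorem 1 rests on a rounding theorem. Throughout the paper, $\rho=10^{-30}$.

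THEOREM 2. *Let $H$ be a connected multigraph with $h$ edges and integer costs in $[0,C]$. Let $(E_v)_{v\in W}$ be nonempty edge sets of size at most $D$, with every edge in at most two of them, and let $b_v\ge0$ be integers. Suppose we are given $x\in\mathtt{SP}_H$ whose entries are multiples of $1/k$ and which satisfies*

$$x(E_v)\le b_v+\rho\qquad\forall v\in W.$$

*Then in expected time $h\,(D\log(hkC))^{O(1)}$ we can find a spanning tree $T$ with $c(T)\le c\cdot x$ and $|T\cap E_v|\le b_v+1$ for all $v\in W$.*

For such an $x$, the guarantee of Singh and Lau is $\lceil b_v+\rho\rceil+1=b_v+2$.

### 1.3 Technique: Iterative relaxation with slack

We start from the method of [24], as analyzed by Bansal, Khandekar and Nagarajan [1] and by Király, Lau and Singh [16]. Each fractional edge $e$ supplies $1-x_e$ dimensions to the face containing $x$. Each degree constraint that is still needed collects at least one dimension from its edges and uses up at most one. This count has no room for error, and a fast solver makes two errors: it violates the constraints slightly, and it does not reach an extreme point.

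Our main step creates room. We join two neighboring constraints into a *pair*, which collects about two dimensions but normally has only one tight inequality. If a second inequality becomes tight, the pair can be split so that one member either has a permanent surplus or relies on fewer edges. A separate count handles constraints with five or more edges, so the second outcome occurs only a bounded number of times.

With this room, approximate extreme points suffice. We find them by minimizing a convex function with a random linear term. Rothvoss [23] and Eldan and Singh [7] used random objectives to reach low-dimensional faces in discrepancy theory, and Jambulapati, Reis and Tian [15] gave near-linear time versions. Our analysis bounds the dimension of a face by the divergence of the solution map, a relation known in statistics [20].

Section 2 computes a sparse fractional tree and reduces Theorem 1 to Theorem 2. Section 3 states the rounding algorithm, and Section 4 analyzes it.

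## 2. FRACTIONAL TREES OF LOW DEGREE

The solver of [5] loses a factor $1+\epsilon$ in cost. We need to avoid this loss, and we want a solution that is an average of few trees.

### 2.1 A greedy algorithm with prices

As in [17; 18], we add node prices to the edge costs. The prices grow exponentially with the load, as in fractional packing algorithms [12].

Fix $0<\alpha\le1/10$. Put $\beta=1-\alpha-\alpha^2$ and $\lambda_0=\alpha/\sum_vB_v$. Choose a multiple $k$ of $1/\rho$ with

$$\ln(n^2(1+knC))\le\alpha^2k/2,\qquad k=O(\alpha^{-2}\log(nC/\alpha)).$$

Let $d_v$ count the edges at $v$ chosen so far, over all rounds. During round $i$, the price of $v$ is

$$\lambda_v=\lambda_0\,\beta^{i-1}(1+\alpha)^{\lceil d_v/B_v\rceil}.$$

**Algorithm 1** Computing $k$ trees of low average degree.

```
d_v ← 0 for all v
for i = 1, ..., k do
   T_i ← ∅
   while T_i is not a spanning tree do
      among the edges joining two components of T_i,
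         pick uv minimizing c(uv) + λ_u + λ_v
      add uv to T_i and increment d_u and d_v
      if some d_w > (1+4α) k B_w then stop and report "infeasible"
```

### 2.2 Analysis and running time

LEMMA 1. *If (LP) is feasible, Algorithm 1 does not stop early, and $\frac1k\sum_ic(T_i)\le\mathtt{lp}_B+1/k$.*

Proof: Consider the run without the stopping test. We first apply the greedy exchange argument of [9] to a round $i$, in which edges $e_1,\dots,e_{n-1}$ are picked. Any spanning tree has at least $n-j$ edges not spanned by $e_1,\dots,e_{j-1}$. Working backwards from $j=n-1$, we can therefore number its edges $f_1,\dots,f_{n-1}$ so that $f_j$ was a candidate when $e_j$ was picked.

Prices only rise within a round. So the total priced cost of the $e_j$, each taken when it was picked, is at most the priced cost of any spanning tree at the end of the round. Averaging over a decomposition of an optimal solution of (LP) bounds this total by $\mathtt{lp}_B+\sum_v\lambda_vB_v$, with end-of-round prices.

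Let $\Psi=\lambda_0\beta^{i-1}\sum_vB_v(1+\alpha)^{d_v/B_v}$, with values $\Psi_i$ and $\Psi_i'$ at the start and end of round $i$. Then $\Psi_1=\alpha$, and we set $\Psi_{i+1}=\beta\Psi'_i$ also for $i=k$. Since $(1+\alpha)^{1/B_v}\le1+\alpha/B_v$, picking $uv$ raises $\Psi$ by at most $\alpha(\lambda_u+\lambda_v)$. Hence

$$c(T_i)+(\Psi_i'-\Psi_i)/\alpha\le\mathtt{lp}_B+(1+\alpha)\Psi_i',$$

which rearranges to $\alpha(c(T_i)-\mathtt{lp}_B)\le\Psi_i-\Psi_{i+1}$. Summing gives

$$\alpha\sum_ic(T_i)+\Psi_{k+1}\le\alpha(1+k\,\mathtt{lp}_B).$$

This proves the cost bound. As $\mathtt{lp}_B\le nC$ and $\lambda_0\ge\alpha/n^2$, it also gives $\beta^k(1+\alpha)^{d_v/B_v}\le n^2(1+knC)$. Using $\ln(1/\beta)\le\alpha+\frac52\alpha^2$, we obtain

$$\frac{d_v}{kB_v}\le\frac{\alpha+3\alpha^2}{\alpha-\alpha^2/2}\le1+4\alpha.\qquad■$$

We keep the edges in a heap that is rebuilt in each round, and discard an edge for the round when it is found to close a cycle. Each exponent $\lceil d_v/B_v\rceil$ changes $O(k)$ times, and a change affects $|\delta(v)|$ keys. So the algorithm uses $O(km)$ heap and union-find operations, on numbers of $k^{O(1)}$ bits.

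Proof of Theorem 1 from Theorem 2: Let $M=\lceil1/\epsilon\rceil$ and run Algorithm 1 with $\alpha=\rho/(4M)$. If it stops early, (LP) is infeasible. Otherwise let $H$ be the union of $T_1,\dots,T_k$, with parallel copies kept, and give every edge of $H$ the value $x_e=1/k$.

Write $B_v$ as a sum of $\lceil B_v/M\rceil$ integers $b\in[1,M]$. For each of them create a set with bound $b$ and room for $k(b+\rho)$ edges. The total room is at least $kB_v(1+\rho/M)\ge d_v$, so the edges of $H$ at $v$ can be distributed among these sets.

Apply Theorem 2 to the nonempty sets, with $h=k(n-1)$ and $D=k(M+1)$. The resulting tree has

$$\deg_T(v)\le B_v+\lceil B_v/M\rceil\le\lceil(1+\epsilon)B_v\rceil.$$

Its cost is an integer that is at most $\mathtt{lp}_B+1/k$, and hence at most $\lceil\mathtt{lp}_B\rceil$. The time bound follows from the choice of $k$. ■

## 3. THE ROUNDING ALGORITHM

From now on we work in the setting of Theorem 2 and call the elements of $W$ *groups*. Let $c_0$ be the cost of the given point. We use the constants

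$$\epsilon_0=\epsilon_1=\tfrac15,\quad\epsilon_2=10^{-4},\quad\epsilon_3=10^{-12},\quad\epsilon_4=\eta=10^{-28},\quad\epsilon_d=0\ \ (d\ge5).$$

They satisfy $2\rho=\eta/50$ and

$$20\sqrt{\epsilon_d}\le\epsilon_{d-1}\qquad(d=2,3,4).\tag{1}$$

### 3.1 States

The algorithm deletes edges, and $H$ and $E_v$ always refer to the remaining ones. Put $r_v=|E_v|-b_v-1$. A group is *active* if $r_v\ge1$. Let $R$ be the union of the sets $E_v$ of the active groups.

Each active group has weights $\omega_v:E_v\to\{0,1,2\}$, with support $A_v$. The weights placed on any one edge sum to at most 2. For a point $y$ we write $z_e=1-y_e$, and define the *mass* of $v$ as

$$\mu_v=\sum_{e\in E_v}\omega_v(e)z_e.$$

Every active group has one of three types, which determines its *target* $t_v$.

| type | conditions | target $t_v$ |
|---|---|---|
| high | $r_v\ge2$, all weights are 1 | $r_v+1$ |
| open | $r_v=1$, all weights are 0 or 1 | $2-\epsilon_d$, where $d=\lvert A_v\rvert$ |
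| safe | $r_v=1$ | $2+\eta$ |

An open group is *narrow* if $|A_v|\le4$ and *wide* otherwise.

Some active groups are arranged in disjoint ordered *pairs*, and the others are *single*. In a pair $(u,v)$, the group $u$ is open with $|A_u|\in\{2,3,4\}$, and $r_v=1$. The pair has a *link* $e\in A_u\cap A_v$ and a parameter $\theta=\sqrt{\epsilon_{|A_u|}}$. Thus $\omega_u(e)=\omega_v(e)=1$, $\theta\le1/100$ and $\theta^2\ge\eta$. A *unit* is a single group or a pair, and $p$ denotes the number of units.

For a tolerance $s$, the system $I(s)$ has one inequality for each single group $v$,

$$\mu_v\ge t_v-s,\tag{2}$$

and three for each pair $(u,v)$ with link $e$:

$$\mu_u+z_e\ge2+\eta-s,\qquad\mu_v+z_e\ge2+\eta-s,\tag{3}$$

$$(1+\theta)(\mu_u-2)+(\mu_v-2)\ge-5\theta^2-s.\tag{4}$$

By (3), either member would meet the target of a safe group if it had weight 2 on the link.

Initially $s=\rho$, all weights are 1, and all active groups are single and either high or open. The given point satisfies $I(\rho)$, because $\mu_v=|E_v|-x(E_v)\ge r_v+1-\rho$.

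### 3.2 Updating a state

The procedure `Clean` applies the following rules at the current point $x$ until none applies. It always uses the lowest-numbered applicable rule.

1. **Delete.** If $x_e=0$, delete $e$. A high group whose $r_v$ falls to 1 becomes open. A group whose $r_v$ falls to 0 becomes inactive and loses its weights, and its pair, if any, is dissolved. If its partner is still active, the partner takes weight 2 on the link and becomes safe.

2. **Trim.** If $v$ is single and wide, and $x_e=1$ for some $e\in A_v$, set $\omega_v(e)=0$.

3. **Split.** If a pair $(u,v)$ with link $e$ has $\min\{\mu_u,\mu_v\}+z_e\le2+2\eta$, dissolve it as follows.
   - (a) If $\mu_u-z_e\ge2-20\theta$, set $\omega_u(e)=0$ and $\omega_v(e)=2$, and make $v$ safe.
   - (b) Otherwise set $\omega_u(e)=2$ and $\omega_v(e)=0$, and make both groups safe.

4. **Join.** Suppose $u\ne v$ are single, $u$ is narrow, $r_v=1$, $t_v\ge t_u$ and $e\in A_u\cap A_v$. If $z_e<2\epsilon_{|A_u|}$, set $\omega_u(e)=0$. Otherwise form the pair $(u,v)$ with link $e$.

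DEFINITION 1. *A unit is* ready *at a point $y$ if one of the following holds:*

- *(i) it contains a group $v$ with $y_e=0$ for some $e\in E_v$;*
- *(ii) it is a single wide group $v$ with $y_e=1$ for some $e\in A_v$;*
- *(iii) it is a pair $(u,v)$ with link $e$, and $\min\{\mu_u,\mu_v\}+z_e\le2+\eta$ at $y$.*

*It is* nearly ready *if the same holds with $2+2\eta$ in (iii).*

### 3.3 The main loop

Set

$$N=\lceil400D\eta^{-1}\ln(4h)\rceil,\qquad\tau=\rho/N,\qquad\sigma=\eta^2/(10^5D),$$

$$K=\lceil\sigma^{-2}+32D^2\tau^{-2}\ln(12h)\rceil,\qquad p_0=9000K/\eta^2.$$

Call a quantity *small* if it is at most $(D\log(hkC))^{O(1)}$. Then $N$, $1/\tau$, $1/\sigma$, $K$ and $p_0$ are small.

Let $Q=\{y\in\mathtt{SP}_H:c\cdot y\le c_0\}$. The randomized procedure `NearVertex`, described in Section 4.5, always returns a point of $Q$.

**Algorithm 2** Rounding with additive error one.

```
set up the initial state;  s ← ρ;  Clean
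while some group is active do
   if p < p0 then                                   (exact round)
      x ← a cheapest vertex of { y ∈ SP_H : y satisfies I(s) }
   else                                             (fast round)
      repeat x' ← NearVertex
      until x' satisfies I(s+τ) and
            at least ηp/100 units are nearly ready at x'
      x ← x';  s ← s + τ
   Clean
return a minimum spanning tree T of H
```

## 4. ANALYSIS

We first show that the output is correct whenever Algorithm 2 stops. We then show that every point which is close to being a vertex has many ready units, and that such a point can be found quickly.

### 4.1 The cost and degrees of T

LEMMA 2. *If $s\le2\rho$ and $x$ satisfies $I(s)$, then $x$ satisfies the updated system $I(s)$ after each rule.*

Proof: In Rule 1, a high group containing $e$ loses 1 from both $\mu_v$ and $r_v$. If it becomes open, then $\mu_v\ge2-s\ge t_v-s$. Any other active group containing $e$ becomes inactive. A surviving partner satisfies (2) by (3).

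Rule 2 changes no mass and raises no target.

In Rule 3, the group that takes weight 2 satisfies (2) by (3). In case (a), the set $A_u$ loses an edge, and $u$ satisfies (2) by (1).

For case (b), put $a=\mu_u-2$, $b=\mu_v-2$ and $z=z_e$, all taken before the change. It suffices to show $b-z\ge\eta$. Since $s\le\eta\le\theta^2$, inequalities (3) and (4) give

$$a+z\ge0,\qquad(1+\theta)a+b\ge-6\theta^2.$$

In case (b) we have $a-z<-20\theta$, so $z>10\theta$. If $b+z\le2\theta^2$ held, we would get

$$(1+\theta)(a-z)\ge-\theta z-8\theta^2\ge-2\theta,$$

a contradiction. The condition of Rule 3 therefore forces $a+z\le2\theta^2$. It follows that

$$b-z\ \ge\ -6\theta^2-(1+\theta)(2\theta^2-z)-z\ \ge\ \theta z-9\theta^2\ >\ \theta^2\ \ge\ \eta.$$

In Rule 4, inequality (2) gives $\mu_u>1$, so $d=|A_u|$ lies in $\{2,3,4\}$. Let $\theta^2=\epsilon_d$. Both masses are at least $2-\theta^2-s$. If $z_e<2\theta^2$, the new mass of $u$ is at least $2-3\theta^2-s\ge2-\epsilon_{d-1}-s$. Otherwise (3) holds, and the left side of (4) is at least $-(2+\theta)(\theta^2+s)\ge-5\theta^2-s$. ■

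To measure progress, give a group potential 0 if it is inactive, 1 if it is safe, and $1+|A_v|$ otherwise. Let $\Phi$ be the total. Initially $\Phi\le4h$, and at all times $\Phi\le4Dp$.

LEMMA 3. *If $j$ units are nearly ready at $x$, then* `Clean` *lowers $\Phi$ by at least $j$. A call of* `Clean` *applies $O(h)$ rules.*

Proof: No rule raises the potential of any group. We show that each nearly ready unit has a member whose potential drops.

In case (i), the edge is deleted. Deleting an edge of $E_v$ shrinks $A_v$ if $v$ is high, and otherwise makes $v$ inactive. In case (ii), Rule 2 stays applicable to $v$ until its potential drops, since Rule 4 has lower priority. In case (iii), Rule 3 stays applicable until the pair is dissolved. Then a member becomes inactive, or the open group $u$ loses an edge, or $u$ becomes safe.

Every rule application deletes an edge, lowers $\Phi$ or forms a pair. Dissolving a pair lowers $\Phi$, so only $O(h)$ pairs are formed. ■

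LEMMA 4. *There are at most $N$ fast rounds. Throughout the algorithm, $s\le2\rho$, $x\in Q$ and $x$ satisfies $I(s)$. The output satisfies $c(T)\le c_0$ and $|T\cap E_v|\le b_v+1$ for all $v$.*

Proof: During the first $N$ fast rounds and the exact rounds between them, $s\le\rho+N\tau=2\rho$. The invariants hold there by Lemma 2 and the choice of $x$. By Lemma 3, each fast round multiplies $\Phi$ by at most $1-\eta/(400D)$. After $N$ of them we would have $\Phi<1$, so no group would be active.

At termination every $E_v$ has at most $b_v+1$ remaining edges. The remaining graph supports a point of $Q$, so its minimum spanning tree costs at most $c_0$. ■

### 4.2 Background: Faces of the spanning tree polytope

For $y\in\mathtt{SP}_H$, let $L(y)$ be the linear space parallel to the smallest face containing $y$. Let $\dim_R(y)$ be the dimension of the projection of $L(y)$ to the coordinates in $R$. An edge is *fractional* if $0<y_e<1$. The following is a projected form of the usual count [1; 16].

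PROPOSITION 1. *Let $F$ be the set of fractional edges in $R$. Then $\dim_R(y)\ge z(F)$ and $\dim_R(y)\ge|F|/2$.*

Proof: The polytope is described by $y\ge0$ and $y(S)\le\operatorname{rank}(S)$ for all edge sets $S$, with equality for $S=E(H)$. By uncrossing [19], the incidence vectors of the tight sets are spanned by those of a chain $\emptyset=S_0\subset\dots\subset S_t=E(H)$ of tight sets.

Call the set of fractional edges in $S_i\setminus S_{i-1}$ a *block* if it is nonempty. For a block $Z$, the value $y(Z)$ is a positive integer, and so $|Z|\ge2$. The space $L(y)$ contains every vector that is supported on fractional edges and sums to zero on each block.

A block $Z\subseteq R$ thus contributes $|Z|-1\ge\max\{z(Z),|Z|/2\}$ to $\dim_R(y)$. Any other block contributes $|Z\cap R|$. Summing over the blocks gives both bounds. ■

### 4.3 The number of ready units

Let $a(y)$ be the number of inequalities of $I(s)$ that are tight or violated at $y$.

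LEMMA 5. *Consider a state produced by* `Clean`*. If $y\in\mathtt{SP}_H$ satisfies $I(2\rho)$, then the number $j$ of units ready at $y$ satisfies*

$$4j\ \ge\ \eta p/20-(\dim_R(y)-a(y)).$$

Proof: Put $\kappa=\eta/4$. Give each fractional edge of $R$ a token of value $(1-\kappa)z_e+\kappa/2$. By Proposition 1, the total value is at most $\dim_R(y)$.

Suppose a single narrow group $u$ has $A_u\cap A_v\ne\emptyset$ for another group $v$. Then $v$ is high or paired. Otherwise Rule 4 would apply, with the roles exchanged if $t_v<t_u$ (in which case $v$ is narrow too).

An edge that lies in exactly one set $A_v$ gives its whole token to $v$. An edge in two such sets splits its token equally, unless one of the groups is single and narrow. That group then gets $3/5$ of the token, and the other gets $2/5$.

Consider a unit that is not ready. All its edges have $y_e>0$, and those with $y_e=1$ contribute no mass. The unit therefore receives at least the following value.

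- A high group receives $\frac25(1-\kappa)(3-2\rho)>1.1$.
- A single narrow group has $|A_v|\ge2$ and receives $\frac35(1-\kappa)(2-\epsilon_2-2\rho)>1.1$.
- A pair has $(1+\theta)(\mu_u+\mu_v)\ge4+2\theta-6\theta^2\ge4$ by (4), and receives $\frac25(1-\kappa)(\mu_u+\mu_v)>1.5$.
- A single safe group gets at least the share $\omega_v(e)/2$ of each token, and receives $\frac12(1-\kappa)(2+\eta-2\rho)\ge1+\eta/5$.
- A single wide group has at least five fractional edges in $A_v$, and receives $\frac12(1-\kappa)(2-2\rho)+\frac54\kappa\ge1+\kappa/4-\rho\ge1+\eta/20$.

Hence $\dim_R(y)\ge(1+\eta/20)(p-j)$.

In a pair that is not ready, both inequalities (3) are strict. So a unit contributes at most one to $a(y)$ if it is not ready, and at most three if it is. Thus $a(y)\le p+2j$, and subtracting proves the lemma. ■

### 4.4 Two subroutines

The first subroutine optimizes over $Q$. It follows the Lagrangean search for two adjacent trees of Ravi and Goemans [21].

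PROPOSITION 2. *Suppose $Q\ne\emptyset$. Given a vector $w$ and $\zeta\in(0,1)$, we can find $q\in Q$ with at most two fractional entries and $w\cdot q\le\min_{y\in Q}w\cdot y+\zeta$. This takes $O(\log(hC(2+\|w\|_1)/\zeta))$ minimum spanning tree computations.*

Proof: Give edge $e$ the weight $w_e+\pi_ec_e$, and break ties in a fixed order. Starting from $\pi=0$, raise the entries of $\pi$ one at a time, in cyclic order, by $\Delta=\zeta/(hC)$. Stop when all entries have the same value and it exceeds $\|w\|_1$.

This defines a sequence of minimum spanning trees in which consecutive trees differ by at most one exchange. The first tree minimizes $w$. The last minimizes $c$, because costs are integers.

If the first tree costs at most $c_0$, return it. Otherwise bisection finds consecutive trees $T',T''$ with $c(T')>c_0\ge c(T'')$. Return their convex combination $q$ of cost exactly $c_0$.

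There is a $\lambda\ge0$ such that all multipliers used for these two trees lie in $[\lambda,\lambda+\Delta]$. So both trees minimize $w+\lambda c$ up to an additive $\Delta hC=\zeta$. For $y\in Q$ we get $w\cdot q+\lambda c_0\le w\cdot y+\lambda c_0+\zeta$. ■

The second subroutine carries out an exact round. It uses the reduction by contraction and deletion of Eppstein [8].

PROPOSITION 3. *The vertex required in an exact round can be found in time $h$ times a small factor.*

Proof: Order the edges outside $R$ by cost. For $S\subseteq R$, let $F(S)$ consist of those edges outside $R$ that are not spanned by $S$ together with the earlier edges outside $R$. Then $F(R)\subseteq F(S)\subseteq F(\emptyset)$ and $|F(\emptyset)\setminus F(R)|\le|R|$.

For a spanning tree $T$, the set $(T\cap R)\cup F(T\cap R)$ is a spanning tree that costs no more and agrees with $T$ on $R$. The system $I(s)$ involves only edges of $R$. We may therefore restrict the linear program to the face on which $y=1$ on $F(R)$ and $y=0$ outside $R\cup F(\emptyset)$. Vertices of this face are vertices of the original program.

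After contraction and deletion, at most $2|R|\le4Dp_0$ edges remain. An optimal vertex of the restricted program can be found in time polynomial in this number and in the length of the data [14]. ■

### 4.5 Approximate vertices

LEMMA 6. *Suppose some point of $Q$ satisfies $I(s)$. There is a procedure* `NearVertex` *that runs in time $h$ times a small factor and returns $x'\in Q$. With probability at least $1/2$, there is a point $y\in Q$ such that both $x'$ and $y$ satisfy $I(s+\tau)$, and*

$$\big(\dim_R(y)-a(y)-1\big)_++\|x'_R-y_R\|_1+\big|\{e\in R:y_e\in\{0,1\},\ x'_e\ne y_e\}\big|\ \le\ 12\sigma|R|+2K.\tag{5}$$

Proof: Write $I(s)$ as $\ell(y)\le0$. The affine map $\ell$ has at most $3h$ components. Each depends on at most $2D$ coordinates in $R$, and its coefficients have absolute sum at most $4D$.

Put $\nu=\lceil\log_2(3h)\rceil$, $\Lambda=12|R|/\tau^2$ and $\xi=\sigma^3/(2(K+1)^2)$. Draw $g$ uniformly from $[0,1]^R$ and define the convex function

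$$f(y)=\Lambda\|\ell(y)_+\|_\nu^2+\frac\sigma2\|y_R\|_2^2-g\cdot y_R.$$

The procedure computes a point $\hat y$ with $f(\hat y)\le\min_Qf+\xi|R|$, as a convex combination of outputs of Proposition 2. It draws $K$ independent samples from this combination and returns their average $x'$. The point $y$ of the lemma is an exact minimizer of $f$ on $Q$, and is used only in the analysis.

*Computing $\hat y$.* We use the standard smoothness inequality, valid for $\nu\ge2$:

$$\|u+d\|_\nu^2\le\|u\|_\nu^2+\nabla(\|\cdot\|_\nu^2)(u)\cdot d+(\nu-1)\|d\|_\nu^2.$$

Since $\|(u+d)_+\|_\nu\le\|u_++d\|_\nu$, the convex function $\|u_+\|_\nu^2$ obeys the same inequality. In particular it is differentiable, and its gradient depends only on $u_+$. On vectors with at most $3h$ entries, $\|\cdot\|_\nu\le2\|\cdot\|_\infty$. So for $y',q\in Q$ and $\gamma\in[0,1]$,

$$f(y'+\gamma(q-y'))\le f(y')+\gamma\nabla f(y')\cdot(q-y')+\gamma^2\Gamma/2,\qquad\Gamma=128\Lambda\nu D^2+|R|.$$

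Run the method of Frank and Wolfe [10] from a minimum spanning tree $y^0$, with $y^{t+1}=(1-\gamma_t)y^t+\gamma_tq^t$ and $\gamma_t=2/(t+2)$. To find $q^t$, approximate $\nabla f(y^t)$ within $\xi/4$ on each coordinate of $R$, and apply Proposition 2 with $\zeta=\xi/4$. This reads only a small number of bits of each $g_e$.

The point $q^t$ minimizes $\nabla f(y^t)\cdot q$ over $Q$ up to $\xi|R|/2$. By convexity, the error $\phi_t=f(y^t)-\min_Qf$ satisfies

$$\phi_{t+1}\le(1-\gamma_t)\phi_t+\gamma_t\xi|R|/2+\gamma_t^2\Gamma/2.$$

Induction gives $\phi_t\le\xi|R|/2+2\Gamma/(t+2)$ for $t\ge1$. Since $\Gamma/|R|$ is small, a small number of steps suffices, and all numbers have small length. As $\gamma_0=1$, the result is a convex combination of the $q^t$.

*Feasibility.* A point of $Q$ satisfying $I(s)$ has $f\le|R|$. So the first term of $f$ is at most $3|R|$ at both $y$ and $\hat y$. Hence every component of $\ell$ is at most $\tau/2$ at both points.

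By Hoeffding's inequality, a given component exceeds $\tau$ at $x'$ with probability at most $\exp(-K\tau^2/(32D^2))\le1/(12h)$. Thus $x'$ satisfies $I(s+\tau)$ with probability at least $3/4$.

*Dimension.* The function $f$ is strongly convex in $y_R$. So for every $g\in\mathbb R^R$, all minimizers have the same restriction $Y(g)$ to $R$. Adding the optimality conditions for $g$ and $g'$ gives

$$(g-g')\cdot(Y(g)-Y(g'))\ge\sigma\|Y(g)-Y(g')\|_2^2.$$

Therefore $Y$ is Lipschitz. By Rademacher's theorem it has a Jacobian $J$ almost everywhere, and $u^\top Ju\ge0$ for all $u$. Since $0\le Y_e\le1$, integrating $\partial Y_e/\partial g_e$ over $g_e\in[0,1]$ gives at most 1. Hence

$$\mathbb E[\operatorname{tr}J]\le|R|.\tag{6}$$

Fix a $g$ at which $J$ exists, and a minimizer $y$. Consider the directions $d\in L(y)$ that change neither the cost nor any of the $a(y)$ nonnegative components of $\ell(y)$. Their restrictions $d_R$ form a space $U$ with $\dim U\ge\dim_R(y)-a(y)-1$.

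For such a $d$ and all $t$ close to zero, we have $y+td\in Q$ and $\ell(y+td)_+=\ell(y)_+$. Optimality of $y$ gives $\nabla f(y)\cdot d=0$. Now replace $g$ by $g+\sigma td_R$. The new objective has gradient $\nabla f(y)$ at $y+td$, so this point satisfies its optimality condition. That is,

$$Y(g+\sigma td_R)=Y(g)+td_R.$$

So $J$ acts on $U$ as multiplication by $1/\sigma$. Computing the trace in an orthonormal basis that extends a basis of $U$ gives

$$\big(\dim_R(y)-a(y)-1\big)_+\le\sigma\operatorname{tr}J.\tag{7}$$

*Distance.* Strong convexity gives $\frac\sigma2\|\hat y_R-y_R\|_2^2\le\xi|R|$, and so

$$\|\hat y_R-y_R\|_1\le|R|\sqrt{2\xi/\sigma}=\sigma|R|/(K+1).$$

Given $g$, the sampling error satisfies $\mathbb E\|x'_R-\hat y_R\|_1\le|R|/\sqrt K\le\sigma|R|$.

Let $Z=\{e\in R:y_e\in\{0,1\}\}$. For $e\in Z$, the quantity $|x'_e-y_e|$ is affine in $x'_e\in[0,1]$, so its expectation given $g$ is $|\hat y_e-y_e|$. Together with (6), this shows that

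$$X=\sigma\operatorname{tr}J+\|x'_R-y_R\|_1+K\|x'_Z-y_Z\|_1$$

has expectation at most $3\sigma|R|$. By Markov's inequality, $X\le12\sigma|R|$ with probability at least $3/4$.

Finally, suppose $e\in Z$ and $x'_e\ne y_e$. Then either some sample is fractional at $e$, which happens for at most $2K$ edges, or $K|x'_e-y_e|\ge1$. With (7), this bounds the left side of (5) by $X+2K$. A union bound completes the proof. ■

### 4.6 The running time

LEMMA 7. *Each trial in a fast round is accepted with probability at least $1/2$.*

Proof: Suppose the event of Lemma 6 occurs. Call the three terms on the left of (5) $X_1,X_2,X_3$. By Lemma 4 we have $s+\tau\le2\rho$, so Lemma 5 shows that at least $\eta p/80-(1+X_1)/4$ units are ready at $y$.

Every edge belongs to at most two units. So at most $2X_3$ units are ready by (i) or (ii) at $y$ but not at $x'$.

If a pair is ready by (iii) at $y$ and is not nearly ready at $x'$, then one of the left sides of (3) changes by more than $\eta$. Its coefficients are at most 2 in absolute value, so $x'$ and $y$ differ by more than $\eta/2$ in $\ell_1$-norm on the edges of the pair. There are at most $4X_2/\eta$ such pairs.

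Using $|R|\le2Dp$ and $p\ge p_0$, the number of units that are nearly ready at $x'$ is at least

$$\frac{\eta p}{80}-1-\frac4\eta(24\sigma Dp+2K)\ \ge\ \frac{\eta p}{80}-\frac{\eta p}{1000}-\frac{9K}\eta\ \ge\ \frac{\eta p}{100}.\qquad■$$

Proof of Theorem 2: Lemma 4 gives the bounds on the output and shows that there are at most $N$ fast rounds. By Lemma 7, each needs at most two trials in expectation.

The vertex $y$ chosen in an exact round has $\dim_R(y)\le\dim L(y)\le a(y)$. By Lemma 5, some unit is ready at $y$, so the round lowers $\Phi$. An exact round starts with $\Phi<4Dp_0$, and hence there are at most $4Dp_0$ of them.

Each rule changes $O(1)$ groups and affects the applicability of rules at $O(D)$ others. With a work list for each rule, a call of `Clean` takes time $h$ times a small factor, by Lemma 3. The same bound holds for each trial and each exact round, by Lemma 6 and Proposition 3. The total expected time is $h\,(D\log(hkC))^{O(1)}$. ■

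## 5. CONCLUSIONS

### 5.1 Summary and remarks

For integer costs, we have shown how to compute a spanning tree of cost at most $\mathtt{opt}_B$ and degrees at most $\lceil(1+\epsilon)B_v\rceil$ in expected time $m\,(\epsilon^{-1}\log(nC))^{O(1)}$. Every node with $B_v\le1/\epsilon$ exceeds its bound by at most one. Randomness affects only the running time, since each fast round is checked before it is accepted.

We have not tried to optimize the constants. The value of $\rho$ comes from the three square roots in (1), and the algorithm is not practical as stated.

### 5.2 Extensions and open questions

Our time bound for additive error one is polynomial in the largest degree bound. Can this dependence be removed? Both Algorithm 1 and `NearVertex` would have to reach constant additive accuracy on large degrees.

It would also be useful to have a deterministic version of Lemma 6, which is the only randomized step.

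Finally, Theorem 2 shows that a fractional tree with degrees at most $B_v+\rho$ can always be rounded, at no extra cost, to a tree with degrees at most $B_v+1$. What is the largest $\rho$ for which this is true?

## 6. REFERENCES

[1] N. Bansal, R. Khandekar, and V. Nagarajan. Additive guarantees for degree-bounded directed network design. *SIAM Journal on Computing*, 39, 2009.

[2] S. Bhattacharya, E. Farokhnejad, T. Saranurak, and H. Wang. Faster algorithms for minimum degree spanning tree. arXiv:2607.11413, 2026.

[3] S. Bhattacharya, E. Farokhnejad, and H. Wang. Additive one approximation for minimum degree spanning tree: Breaking the $O(mn)$ time barrier. arXiv:2602.23448, 2026.

[4] K. Chaudhuri, S. Rao, S. Riesenfeld, and K. Talwar. What would Edmonds do? Augmenting paths and witnesses for degree-bounded MSTs. *Algorithmica*, 55, 2009.

[5] C. Chekuri, K. Quanrud, and M. R. Torres. Fast approximation algorithms for bounded degree and crossing spanning tree problems. In *Proceedings of APPROX*, 2021. arXiv:2011.03194.

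[6] R. Duan, H. He, and T. Zhang. Near-linear time algorithm for approximate minimum degree spanning trees. In *Proceedings of LATIN*, 2020.

[7] R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. arXiv:1409.2913, 2014.

[8] D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms*, 17, 1994.

[9] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

[10] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

[11] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms*, 17, 1994.

[12] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37, 2007.

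[13] M. X. Goemans. Minimum bounded degree spanning trees. In *Proceedings of FOCS*, 2006.

[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. arXiv:2305.08434, 2023.

[16] T. Király, L. C. Lau, and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 32, 2012.

[17] J. Könemann and R. Ravi. A matter of degree: Improved approximation algorithms for degree-bounded minimum spanning trees. In *Proceedings of STOC*, 2000.

[18] J. Könemann and R. Ravi. Primal-dual meets local search: Approximating MST's with nonuniform degree bounds. In *Proceedings of STOC*, 2003.

[19] L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[20] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28, 2000.

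[21] R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *Proceedings of SWAT*, 1996.

[22] R. Ravi, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt. Many birds with one stone: Multi-objective approximation algorithms. In *Proceedings of STOC*, 1993.

[23] T. Rothvoss. Constructive discrepancy minimization for convex sets. In *Proceedings of FOCS*, 2014.

[24] M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 62, 2015.
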